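\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\title{SHARP LOCAL RATES FOR THE GRADIENT METHOD WITH\\ 3 DIMENSIONAL QUADRATIC TERMINATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
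\maketitle

\begin{abstract}
The cyclic gradient method of Xie, Liu, Sun and Yuan takes two Cauchy steps and then $T-2$ steps with the NY stepsize. It terminates on $3$ dimensional quadratics. Its worst-case local rate on nonquadratic functions is determined here. At a nondegenerate minimizer of a $C^4$ function with Hessian condition number $\kappa>1$, the $R$-factor is at most $\big(\frac{\kappa-1}{\kappa+1}\big)^{2/T}$. This bound is sharp for every function whose third derivative is nonzero along an extreme eigenvector, if the stepsize has no positive lower cutoff and the Cauchy steps are exact or interpolated from a constant trial stepsize. The worst case is therefore $T/2$ times slower than that of steepest descent, because the NY stepsize can tend to zero. Under the same hypotheses, with interpolation in the plane, it does so from asymptotically at least half of the initial points near the minimizer. For exact Cauchy steps on strongly convex functions with Lipschitz gradient in $\R^3$, the lower bound survives, with arbitrarily small loss, a sufficiently small cutoff and any change of the NY formula that uses the same data and agrees with it on quadratics. On quadratics in dimension $4$ or more, the worst $R$-factor is $1-\Theta(1/\kappa)$, uniformly in $T$.
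\end{abstract}

\section{Introduction}\label{sec1}

The speed of a gradient method is decided by its stepsizes. For the unconstrained problem
\begin{equation}\label{prob}
\min_{\bx\in\R^n} f(\bx),
\end{equation}
such a method generates
\[
\bx_{k+1}=\bx_k-t_k\bg_k,\qquad \bg_k=\nabla f(\bx_k).
\]
Let $\bx^*$ be a minimizer, and let $\bH=\nabla^2f(\bx^*)$ have extreme eigenvalues $0<\mu<L$. We write
\[
\kappa=\frac L\mu,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad
\rho=\limsup_{k\to\infty}\|\bx_k-\bx^*\|^{1/k}.
\]
The number $\rho$ is the $R$-factor of a run converging to $\bx^*$. It is $0$ for a run that terminates.

The steepest descent (SD) method uses the Cauchy stepsize, which minimizes $f$ along the negative gradient. On quadratics its gradients approach a zigzag between two directions, and its worst $R$-factor is $q$ \cite{Akaike}. The corresponding bound for function values holds on all smooth strongly convex functions \cite{dKGT}. Yang and Yuan \cite{YY} proved that $q$ is also the sharp local factor of the Barzilai--Borwein (BB) method \cite{BB}.

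One way to break the zigzag is to require finite termination in a small dimension. Yuan \cite{Yuan} found a stepsize that achieves this for $2$ dimensional quadratics. The cyclic methods SDC \cite{SDC} and SL \cite{SL} repeat such a stepsize after a few Cauchy steps. Xie, Liu, Sun and Yuan \cite{NY} passed to dimension $3$. With $\alpha_k$ the Cauchy stepsize at $\bx_k$ and $T\ge3$, their NY method is
\begin{equation}\label{cycle}
t_k=\begin{cases}\alpha_k,& \operatorname{mod}(k,T)<2,\\ \alpha^{NY},&\text{otherwise}.\end{cases}
\end{equation}
Here $\alpha^{NY}$ is computed once per cycle from three gradients and three Cauchy stepsizes. On a quadratic it is the reciprocal of the largest of three Ritz values; see also \cite{ZGY}. The method terminates within $2T+1$ iterations on $3$ dimensional quadratics. Its extension ANY to problem \eqref{prob} interpolates the Cauchy stepsizes, cuts all stepsizes off at $\alpha_{\min}$ and $\alpha_{\max}$, and adds a GLL-type line search \cite{GLL}. $R$-linear convergence, with no explicit factor, is established in \cite[Theorems 3.2 and 3.4]{NY}. The experiments there use $T=7$ and $\alpha_{\min}=10^{-10}$.

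More is known about related methods on quadratics. Li and Huang \cite{LH} obtained the upper bound $1-1/\kappa$ for a broad class of stepsizes. Li, Jiang and Hong \cite{LJH} found open sets on which BB converges only linearly for $n\ge4$, and Li and Wang \cite{LW} gave linearly convergent orbits of cyclic SD. Gu \cite{Gu1,Gu2} proved superlinear convergence from almost every initial point for cyclic SD and a cyclic Ritz method when the cycles are long. These results suggest that termination on the quadratic model should make ANY fast near a minimizer in $\R^3$. We know of no earlier lower bound specific to NY or ANY.

We show that this expectation fails, and we find the exact worst case.
\begin{enumerate}
\item For $C^4$ functions, every run converging to $\bx^*$ has $\rho\le q^{2/T}$ (Theorem \ref{upper}).
\item Let $\alpha_{\min}=0$, and let the Cauchy steps be exact or interpolated from a constant trial stepsize. Then the supremum of $\rho$ equals $q^{2/T}$ for \emph{every} such $f$ whose third derivative is nonzero along an extreme eigenvector (Theorem \ref{main}). For these $f$ in the plane, with interpolation, $\alpha^{NY}\to0$ from asymptotically at least half of the nearby initial points (Theorem \ref{half}).
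\item For $\alpha_{\min}=0$ and any bounded trial stepsizes, factors arbitrarily close to $q^{2/T}$ occur on open sets of initial points for an arbitrarily small analytic perturbation of a quadratic in $\R^3$ (Theorem \ref{example}).
\item With exact Cauchy steps, on strongly convex functions with Lipschitz gradient, neither a sufficiently small positive cutoff nor another extension of the quadratic NY formula based on the same data removes the lower bound (Theorem \ref{safe}).
\item On quadratics with $n\ge4$, the worst factor of NY lies between $e^{-38/(\kappa-1)}$ and $1-1/\kappa$ for every $T$ (Theorem \ref{quad}).
\end{enumerate}
Thus in $\R^3$ a generic cubic term, however small, moves the worst factor from $0$ to $q^{2/T}$. For $T=7$ this means $3.5$ times as many iterations as in the worst case of SD or BB. If $\alpha_{\min}>0$, the slow behavior in items 2 and 3 is proved for a number of cycles proportional to $1/\alpha_{\min}$. All results concern exact arithmetic.

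It is well known that Ritz values computed from nearly dependent gradients are sensitive to errors; see Fletcher \cite{Fletcher}. What we prove is that in ANY this effect sustains itself. Near a zigzag, the cubic term of $f$ creates a huge spurious Ritz value. The NY steps then become too short to disturb the zigzag, and the same happens in the next cycle.

Section \ref{sec2} expands the NY stepsize near a zigzag. Section \ref{sec3} proves the convergence rates, first for quadratic and then for general functions. Section \ref{sec4} treats safeguards, and Section \ref{sec5} concludes.

\section{The NY Stepsize near a Zigzag}\label{sec2}

In this section we specify the method and compute the leading term of the spurious Ritz value.

Number the iterates of one cycle from $0$, and let $\alpha_0,\alpha_1,\alpha_2$ be the exact or approximate Cauchy stepsizes at $\bx_0,\bx_1,\bx_2$. As in \cite{NY}, $\alpha^{NY}=1/\lambda_{\max}(\bA)$, where
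\begin{equation}\label{A}
\bA=\begin{pmatrix}1/\alpha_0&-\sqrt{\beta\gamma}&0\\ -\sqrt{\beta\gamma}&1/\alpha_1&-\sqrt{\beta(1-\gamma)}\\ 0&-\sqrt{\beta(1-\gamma)}&N/(1-\gamma)\end{pmatrix}
\end{equation}
and
\[
\beta=\frac{\|\bg_2\|^2}{\alpha_1^2\|\bg_1\|^2},\qquad
\gamma=\frac{(\bg_0^T\bg_2)^2}{\|\bg_0\|^2\|\bg_2\|^2},\qquad
N=\frac1{\alpha_2}-\frac\gamma{\alpha_0}.
\]
On a quadratic with $\gamma<1$, $\bA$ represents the compression of $\bH$ to $\operatorname{span}\{\bg_0,\bH\bg_0,\bH^2\bg_0\}$. If $\gamma=1$ and $N\le0$, we use the leading $2\times2$ block, which gives Yuan's stepsize as in \cite{NY}. The case $\gamma=1$, $N>0$ cannot occur on a quadratic, and there we take the limiting value $\alpha^{NY}=0$. Theorems \ref{example} and \ref{safe} and Remark \ref{conv} show that the slow convergence is not caused by this convention. Comparing $\lambda_{\max}(\bA)$ with the diagonal entries gives
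\begin{equation}\label{diag}
\alpha^{NY}\le\alpha_0,\qquad\text{and}\qquad \alpha^{NY}\le\frac{1-\gamma}{N}\quad\text{if }N>0.
\end{equation}

The exact Cauchy stepsize is the first local minimizer of $\phi(t)=f(\bx-t\bg)$ on $t>0$. The interpolated one, described in \cite[Section 3.2]{NY}, is
\begin{equation}\label{interp}
\alpha=\frac{h^2\|\bg\|^2}{2\big(\phi(h)-\phi(0)+h\|\bg\|^2\big)},
\end{equation}
where $h$ is the last trial stepsize. We allow any $h\in(0,h_{\max}]$, chosen in any way from the history. We call three rules \emph{regular}:
\begin{itemize}
\item[(R1)] the exact Cauchy stepsize;
\item[(R2)] formula \eqref{interp} with a constant $h$;
\item[(R3)] rule (R2) followed by a fixed positive number of repetitions of \eqref{interp}, each with the previous result as $h$.
\end{itemize}

\begin{assumption}\label{ass}
The function $f$ is $C^4$ near the stationary point $\bx^*=\mathbf 0$, and $\bH$ has extreme eigenvalues $0<\mu<L$. ANY projects the stepsize \eqref{cycle} onto $[\alpha_{\min},\alpha_{\max}]$, where $0\le\alpha_{\min}<1/L$ and $\alpha_{\max}>1/\mu$. The line search never enlarges the resulting stepsize $t$, and accepts it whenever $f(\bx-t\bg)\le f(\bx)-\delta t\|\bg\|^2$, where $0<\delta<1/2$.
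\end{assumption}

The classical and improved GLL searches with $\delta<1/2$ have these properties. Write $C[\cdot,\cdot,\cdot]$ for the third derivative of $f$ at $\mathbf 0$, and put $\hg=\bg/\|\bg\|$ and $R(\bg)=\hg^T\bH\hg$. Near $\mathbf 0$ the map $\bx\mapsto\bg$ is a diffeomorphism, and $\|\bx\|$ is comparable to $\|\bg\|$.

\begin{lemma}\label{rule}
Under Assumption \ref{ass}, as $\bx\to\mathbf 0$,
\begin{equation}\label{alpha}
\frac1\alpha=R(\bg)+C[\bx-\tau\bg,\hg,\hg]+O(\|\bg\|^2).
\end{equation}
For \eqref{interp} this holds with $\tau=h/3$, uniformly in $h\in(0,h_{\max}]$. For a regular rule it holds with $\tau=c_0+c_1/R(\bg)$, where $(c_0,c_1)$ is $(0,\frac12)$, $(\frac h3,0)$ or $(0,\frac13)$ for (R1), (R2) or (R3), respectively.
\end{lemma}

\begin{proof}
Near $\mathbf 0$ we have $\phi''\ge\frac\mu2\|\bg\|^2$ on $[0,3/\mu]$, so the exact stepsize lies in this interval. By Taylor's formula, $1/\alpha$ equals
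\[
\int_0^1\hg^T\nabla^2f(\bx-t\alpha\bg)\hg\,dt
\qquad\text{or}\qquad
\int_0^1 2(1-t)\,\hg^T\nabla^2f(\bx-th\bg)\hg\,dt
\]
in the exact and interpolated cases. Insert $\nabla^2f(\by)=\bH+C[\by,\cdot,\cdot]+O(\|\by\|^2)$. This gives \eqref{alpha} with $\tau=\alpha/2$ and $\tau=h/3$. In both cases $\alpha=1/R(\bg)+O(\|\bg\|)$, which gives the last assertion.
\end{proof}

We also have $\phi(t)-\phi(0)=-t\|\bg\|^2\big(1-\frac12tR(\bg)+O(\|\bg\|)\big)$ for bounded $t$. Hence, near $\mathbf 0$, the Cauchy steps are neither cut off nor rejected, and every stepsize at most $1/L$ is accepted.

Next we describe the zigzags. Let $E$ be the sum of the eigenspaces of $\mu$ and $L$, and let $U$ be the set of unit vectors in $E$ that are not eigenvectors. For $\bu\in U$ define
\begin{gather*}
a=\bu^T\bH\bu,\qquad b=\mu+L-a,\qquad s=\|a\bu-\bH\bu\|,\qquad \bv=(a\bu-\bH\bu)/s,\\
\sigma(\bu)=\frac{s^2}{ab},\qquad Q_{\bu}(\lambda)=\Big(1-\frac\lambda a\Big)\Big(1-\frac\lambda b\Big).
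\end{gather*}
The vectors $\bu,\bv$ are an orthonormal basis of an invariant plane, with $\bH\bu=a\bu-s\bv$ and $\bH\bv=-s\bu+b\bv$. On the quadratic model, two SD steps send the gradient $\bu$ to $(s/a)\bv$ and then to $Q_{\bu}(\bH)\bu=\sigma(\bu)\bu$. Since $ab-s^2=\mu L$, we have $0<\sigma(\bu)\le q^2$, with equality when $a=b$.

For the first gradient of a cycle we use the coordinates
\begin{equation}\label{coord}
\bg_0=r\bu+\bz,\qquad r>0,\quad\bu\in U,\quad\bz\in E^\perp,\qquad\omega=\|\bz\|/r.
\end{equation}
We abbreviate $C[\bu,\bu,\bv]$ to $C_{uuv}$, and similarly for other arguments.

\begin{lemma}\label{expand}
Let Assumption \ref{ass} hold and put $D=r^2+\omega^2$. As $D\to0$, uniformly for $\bu$ in a compact subset of $U$,
\begin{align}
\bg_2&=r\sigma\bu+Q_{\bu}(\bH)\bz+O(r^2+r\omega^2),\label{g2}\\
1-\gamma&=O(D),\qquad N=r\Lambda+O(D).\label{N}
\end{align}
Here, with $\tau_k$ the parameter in \eqref{alpha} at $\bx_k$,
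\begin{equation}\label{Lambda}
\Lambda=-(\tau_0+\sigma\tau_2)C_{uuu}-\frac{s}{ab}\big(C_{uuv}+C_{vvv}\big)+\frac{2s\tau_1}{a}C_{vvv}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\bg_{k+1}=(\bI-\alpha_k\bH)\bg_k+O(r^2)$ for $k=0,1$. By \eqref{alpha}, up to errors $O(r+\omega)$, the vectors $\bg_0/r,\bg_1/r,\bg_2/r$ equal $\bu,(s/a)\bv,\sigma\bu$, and $\alpha_0,\alpha_1,\alpha_2$ equal $1/a,1/b,1/a$. In particular $1-\gamma=O(D)$.

Put $\xi_1=\bu^T\hg_1$ and $\xi_2=\bv^T\hg_2$. These numbers, and the components of $\hg_0,\hg_1,\hg_2$ orthogonal to the invariant plane, are $O(r+\omega)$. The projections of the three unit vectors onto the plane are therefore $\bu$, $\bv+\xi_1\bu$ and $\bu+\xi_2\bv$, up to $O(D)$. Thus, up to $O(D)$,
\begin{equation}\label{angles}
\hg_0^T\hg_1=\xi_1,\quad \hg_1^T\hg_2=\xi_1+\xi_2,\quad
R(\bg_0)=a,\quad R(\bg_1)=b-2s\xi_1,\quad R(\bg_2)=a-2s\xi_2.
\end{equation}
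Let $\epsilon_k=(\alpha_k/2-\tau_k)\,C[\bg_k,\hg_k,\hg_k]=O(r)$. Integrating the Hessian along step $k$ and using \eqref{alpha}, we get
\[
\hg_k^T\bg_{k+1}=\alpha_k\|\bg_k\|\Big(\frac1{\alpha_k}-R(\bg_k)-C\big[\bx_k-\tfrac{\alpha_k}2\bg_k,\hg_k,\hg_k\big]+O(r^2)\Big)
=\alpha_k\|\bg_k\|\big(\epsilon_k+O(r^2)\big).
\]
Since $\|\bg_{k+1}\|=\alpha_ks\|\bg_k\|(1+O(r+\omega))$ for $k=0,1$, it follows that
\begin{equation}\label{xi}
\xi_1=\frac{\epsilon_0}s+O(D),\qquad \xi_2=\frac{\epsilon_1-\epsilon_0}s+O(D).
\end{equation}
So $\alpha_0=1/a+O(r+\omega^2)$ and $\alpha_1=1/b+O(r+\omega^2)$, which proves \eqref{g2}.

Finally, $N=1/\alpha_2-1/\alpha_0+O(D)$. By \eqref{alpha}, \eqref{angles} and \eqref{xi},
\[
N=2(\epsilon_0-\epsilon_1)+C[\bx_2-\bx_0,\bu,\bu]+r(\tau_0-\sigma\tau_2)C_{uuu}+O(D).
\]
Up to $O(D)$ we have
\begin{equation}\label{eps}
\epsilon_0=r\Big(\frac1{2a}-\tau_0\Big)C_{uuu},\quad
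\epsilon_1=\frac{rs}a\Big(\frac1{2b}-\tau_1\Big)C_{vvv},\quad
\bx_2-\bx_0=-\frac ra\bu-\frac{rs}{ab}\bv.
\end{equation}
Substitution gives \eqref{N} and \eqref{Lambda}.
\end{proof}

The numerator of the last entry of $\bA$ is thus of first order in $r$, while its denominator is of second order in $(r,\omega)$. If $\Lambda>0$ and $\omega^2\ll r$, then \eqref{diag} forces $\alpha^{NY}$ to be small.

\section{Convergence Rates}\label{sec3}

We begin with an upper bound that serves both the quadratic and the general case. The use of empirical measures and the endpoint inequality in its proof are adapted from the analysis of BB by Yang and Yuan \cite{YY}.

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, every run of ANY converging to $\bx^*$ has $\rho\le q^{2/T}$. If $t_k\ge1/L$ for all large $k$, then also $\rho\le1-1/\kappa$.
\end{theorem}

\begin{proof}
Assume $\rho>0$. Let $\lambda_i$ be the distinct eigenvalues of $\bH$. To cycle $j$ attach the tuple $(w,w',t,p)$ defined as follows. The numbers $w_i$ and $w_i'$ are the squared norms of the projections of $\hg_{jT}$ and $\hg_{(j+1)T}$ onto the $i$-th eigenspace. The vector $t=(t_0,\dots,t_{T-1})$ lists the stepsizes of the cycle, and $p=\|\bg_{(j+1)T}\|/\|\bg_{jT}\|$.

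These tuples are bounded. Put $P(\lambda)=\prod_l(1-t_l\lambda)$. By \eqref{diag}, \eqref{alpha} and $\bg_{k+1}=(\bI-t_k\bH)\bg_k+O(\|\bg_k\|^2)$, each limit point of the tuples satisfies
\begin{gather}
p^2w_i'=P(\lambda_i)^2w_i,\qquad 0\le t_l\le t_0\quad(l\ge2),\label{lim1}\\
\sum_iw_i(1-t_0\lambda_i)=0,\qquad \sum_iw_i(1-t_0\lambda_i)^2(1-t_1\lambda_i)=0.\label{lim2}
\end{gather}

Choose $J\to\infty$ so that $J^{-1}\log\|\bg_{JT}\|\to T\log\rho$ and the uniform distributions on the first $J$ tuples converge weakly. Under the limit law, \eqref{lim1} and \eqref{lim2} hold almost surely, and $w,w'$ have the same distribution. Upper semicontinuity gives $\mathbb E\log p\ge T\log\rho$. In particular $\log p$ is integrable and $p>0$ almost surely. By \eqref{lim1} the support of $w'$ is contained in that of $w$. As the distributions agree, the supports coincide almost surely.

Condition on the event that the common support is a given set $S$, assuming this event has positive probability. For $i\in S$, the variables $X=\log w_i$ and $X'=\log w_i'$ have the same conditional distribution. Their difference $X'-X=2\log|P(\lambda_i)|-2\log p$ has an integrable positive part. If both variables are truncated to $[-K,K]$, their difference has mean zero, and its positive and negative parts increase with $K$. Monotone convergence yields
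\begin{equation}\label{balance}
\mathbb E[\log|P(\lambda_i)|\mid S]=\mathbb E[\log p\mid S],\qquad i\in S.
\end{equation}

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues indexed by $S$. Since $p>0$, the numbers $w_i(1-t_0\lambda_i)^2$ are not all zero. So \eqref{lim2} gives $\lambda_-<\lambda_+$ and $t_0,t_1\in[1/\lambda_+,1/\lambda_-]$. Consider
\[
\psi(t)=\frac{\lambda_+\log|1-t\lambda_-|+\lambda_-\log|1-t\lambda_+|}{\lambda_++\lambda_-}.
\]
On $(1/\lambda_+,1/\lambda_-)$ it is concave and stationary at $2/(\lambda_++\lambda_-)$. Hence $\psi\le\log\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\le\log q$ on the closure of this interval. On $[0,1/\lambda_+]$ we have $\psi(t)\le\log(1-t\mu)\le0$. By \eqref{balance},
\[
\mathbb E[\log p\mid S]=\mathbb E\Big[\sum_l\psi(t_l)\Bigm| S\Big]\le2\log q.
\]
Averaging over $S$ proves the first claim. If every $t_l\ge1/L$, each term is at most $\log(1-1/\kappa)$, because $q\le1-1/\kappa$. This proves the second.
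\end{proof}

\subsection{Quadratic case}

On a quadratic, NY is iteration \eqref{cycle} with exact Cauchy stepsizes and no cutoff or backtracking. It converges by \cite[Theorem 3.2]{NY}, and its stepsizes are at least $1/L$. So $\rho\le1-1/\kappa$, the factor found in \cite{LH}. This order is attained in the first dimension not covered by finite termination.

\begin{theorem}\label{quad}
For every $T\ge3$, $n\ge4$ and $0<\mu<L$, there are a quadratic on $\R^n$ with extreme eigenvalues $\mu,L$ and an initial point $\bx_0\ne\bx^*$ for which NY satisfies
\[
\|\bg_{jT}\|\ge\exp\Big(-\frac{38\,jT}{\kappa-1}\Big)\|\bg_0\|,\qquad j\ge0.
\]
\end{theorem}

\begin{proof}
It suffices to treat $n=4$. In this proof let $m=T-2$, $a=1/(16m)$, $b=1/(2m)$, and
\[
Q(\xi)=(1-\xi/a)(1-\xi/b),\qquad P(\xi)=Q(\xi)(1-\xi)^m.
\]
Bernoulli's inequality gives $P(\frac1{4m})\le-\frac98$ and $P(\frac3{4m})\ge\frac{11}8$. Also $|P(2)|>1$. So there are points
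\[
0=\xi_1<a<\xi_2<b<\xi_3<1<\xi_4<2\qquad\text{with}\qquad|P(\xi_i)|=1.
\]
They satisfy $Q(\xi_2)<0$ and $1<Q(\xi_3)<Q(\xi_4)$.

For $l=3,4$, choose $p_l\in(0,1)$ with $p_lQ(\xi_2)+(1-p_l)Q(\xi_l)=1$. Define a weight vector by
\[
w_1=\frac1a,\qquad w_2=\frac{p_l}{\xi_2-a},\qquad w_l=\frac{1-p_l}{\xi_l-a},
\]
with the remaining entry zero. Both vectors, and hence all their convex combinations, satisfy
\[
\sum_iw_i(\xi_i-a)=0,\qquad \sum_iw_i(\xi_i-a)^2(\xi_i-b)=ab\sum_iw_i(\xi_i-a)Q(\xi_i)=0.
\]
Let $\mathbf X=\operatorname{Diag}(\xi_1,\dots,\xi_4)$ and $\bg_0=(\sqrt{w_i})_i$. The Rayleigh quotients of $\mathbf X$ at $\bg_0$ and $(\mathbf X-a\bI)\bg_0$ are then $a$ and $b$. Along the segment of weights, $\operatorname{span}\{\bg_0,\mathbf X\bg_0,\mathbf X^2\bg_0\}$ has dimension $3$. The largest Ritz value on this space varies continuously from $\xi_3$ to $\xi_4$. Fix weights for which it equals $1$.

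Put $\lambda(\xi)=\mu+(L-\mu)\xi/\xi_4$ and $\bH=\lambda(\mathbf X)$. Rayleigh quotients and Ritz values transform by the same affine map. So the stepsizes of the first cycle are $1/\lambda(\zeta)$, where $\zeta$ runs through $a$, $b$ and $m$ copies of $1$. Since
\[
1-\frac{\lambda(\xi)}{\lambda(\zeta)}=\Big(1+\frac{\xi_4}{(\kappa-1)\zeta}\Big)^{-1}\Big(1-\frac\xi\zeta\Big),
\]
the cycle multiplies each gradient component by $\pm p$, where
\[
p=\prod_\zeta\Big(1+\frac{\xi_4}{(\kappa-1)\zeta}\Big)^{-1}\ge\exp\Big(-\frac{2(16m+2m+m)}{\kappa-1}\Big).
\]
The stepsizes do not depend on the scale of $\bg_0$ or on the signs of its components. Every later cycle therefore repeats the first.
\end{proof}

\subsection{General case}

We now show that the first bound of Theorem \ref{upper} is sharp. Let $r_j,\bu_j,\bz_j$ be the coordinates \eqref{coord} of $\bg_{jT}$, and let $\alpha_j^{NY}$ be the NY stepsize of cycle $j$.

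Call $\bu_*\in U$ \emph{stalling} if $\Lambda$ has a positive lower bound over all cycles with $(r,\bu,\omega)$ near $(0,\bu_*,0)$, for all trial stepsizes that the rule may use. For a regular rule, let $\Lambda(\bu)$ denote \eqref{Lambda} with $\tau_0=\tau_2=c_0+c_1/a$ and $\tau_1=c_0+c_1/b$. By continuity, $\bu_*$ is then stalling whenever $\Lambda(\bu_*)>0$.

\begin{lemma}\label{trap}
Let Assumption \ref{ass} hold. Let $\bu_*$ be stalling, $\sigma_*=\sigma(\bu_*)$ and $0<\eta<\min\{\sigma_*,1-\sigma_*\}$. There are $\nu\in(\frac12,1)$ and $c,K>0$ with the following property. If $0<r_0<c$ and $\|\bu_0-\bu_*\|<c$, then
\begin{equation}\label{trapped}
\|\bu_j-\bu_*\|\le\eta,\qquad \|\bz_j\|\le2r_j^{1+\nu},\qquad
\Big|\frac{r_{j+1}}{r_j}-\sigma_*\Big|\le\eta,\qquad \alpha_j^{NY}\le Kr_j^{2\nu-1}
\end{equation}
hold, without backtracking, in the first $\lfloor c/\alpha_{\min}\rfloor$ cycles (in all cycles if $\alpha_{\min}=0$)
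\begin{enumerate}
\item[(a)] for every $\bz_0$ with $\|\bz_0\|\le r_0^{1+\nu}$, if $|Q_{\bu_*}(\lambda)|<\sigma_*^{3/2}$ for all eigenvalues $\lambda\in(\mu,L)$ of $\bH$;
\item[(b)] for at least one $\bz_0$, if the rule is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\nu\in(\frac12,1)$ so that the restriction $\bM$ of $\sigma_*^{-1-\nu}Q_{\bu_*}(\bH)$ to $E^\perp$ has no eigenvalue of modulus $1$. In case (a), take $\nu$ so close to $\frac12$ that $\|\bM\|<1$. Put $\by=\bz/r^{1+\nu}$, and split $\by=\by^-+\by^+$ along the contracting and expanding eigenspaces of $\bM$. There is $\chi\in(0,1)$ such that the two blocks satisfy $\|\bM^-\|\le\chi$ and $\|(\bM^+)^{-1}\|\le\chi$. For small $d\in(0,\eta]$ consider the region
\[
\mathcal B=\{0<r\le d,\ \|\bu-\bu_*\|\le d,\ \|\by^-\|\le1,\ \|\by^+\|\le1\}.
\]
We will take $c\le d/2$. We may then assume $\alpha_{\min}\le d$, since otherwise nothing is claimed. The implied constants below do not depend on $d$ or $\alpha_{\min}$.

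\emph{One cycle.} In $\mathcal B$ we have $\omega\le2r^\nu$, so $D=O(r^{2\nu})=o(r)$. By \eqref{N}, $N$ is at least a positive constant times $r$. Then \eqref{diag} gives $\alpha^{NY}\le Kr^{2\nu-1}$. Put
\[
\theta=\alpha_{\min}+r^{2\nu-1}+r^{1-\nu}.
\]
The repeated stepsize is $t=\max\{\alpha_{\min},\alpha^{NY}\}=O(\theta)$, and it is accepted. By \eqref{g2}, the gradient at the end of the cycle is
\[
(\bI-t\bH)^{T-2}\big(r\sigma(\bu)\bu+Q_{\bu}(\bH)\bz\big)+O(r^2).
\]
Both $E$ and $E^\perp$ are invariant under $\bH$, and $r^2\le\theta r^{1+\nu}$. So the new coordinates are
\begin{equation}\label{map}
r'=r\big(\sigma(\bu)+O(\theta)\big),\qquad \bu'=\bu+O(\theta),\qquad
\by'=\bM\by+\bF,\quad \bF=O(\theta+\|\bu-\bu_*\|).
\end{equation}
Fix $d$ so small that $|r'/r-\sigma_*|\le\eta$ and $\|\bF\|\le1-\chi$ throughout $\mathcal B$.

\emph{Many cycles.} While the cycles start in $\mathcal B$, we have $r_j\le(\sigma_*+\eta)^jr_0$ and $\|\by_{j}^-\|\le1$. Summing \eqref{map} gives
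\[
\|\bu_j-\bu_0\|=O\big(j\alpha_{\min}+r_0^{2\nu-1}+r_0^{1-\nu}\big).
\]
Choose $c$ so that this is at most $d/2$ whenever $j\alpha_{\min}\le c$ and $r_0<c$. In this range of $j$, the only way to leave $\mathcal B$ is through $\|\by^+\|>1$. In case (a) there is no expanding component, so (a) is proved.

\emph{Choice of the expanding component.} For (b) we use a fixed point argument of Lyapunov--Perron type. For a regular rule the cycle map is continuous on $\mathcal B$. This includes points with $\gamma=1$, because $N>0$. Fix $J$ with $J\alpha_{\min}\le c$ and take $\by_0^-=\mathbf 0$. Given vectors $\zeta_0,\dots,\zeta_J$ in the closed unit ball of the expanding space, run $J$ cycles, resetting $\by_j^+$ to $\zeta_j$ before cycle $j$. The estimates above show that all these cycles start in $\mathcal B$. Let $\bF_j^+$ be the expanding part of $\bF$ in cycle $j$, and define
\[
\tilde\zeta_j=(\bM^+)^{-1}(\zeta_{j+1}-\bF_j^+)\quad(j<J),\qquad\tilde\zeta_J=\mathbf 0.
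\]
The map $\zeta\mapsto\tilde\zeta$ is continuous, and $\|\tilde\zeta_j\|\le\chi(2-\chi)\le1$. By Brouwer's theorem it has a fixed point. There $\zeta_{j+1}=\bM^+\zeta_j+\bF_j^+$, so the resets change nothing. We obtain a true run that stays in $\mathcal B$ for $J$ cycles.

If $\alpha_{\min}=0$, the sets of $\by_0^+$ whose runs stay in $\mathcal B$ for $J$ cycles are nonempty, compact and nested. Any point of their intersection proves (b).
\end{proof}

The main result follows once a stalling direction is found near the slowest zigzag.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold with $\alpha_{\min}=0$ and a regular rule. Suppose that
\begin{equation}\label{generic}
C[\be,\be,\be]\ne0\quad\text{for some unit eigenvector $\be$ belonging to $\mu$ or $L$.}
\end{equation}
Then, over the runs of ANY that start in any given neighborhood of $\bx^*$ and converge to $\bx^*$,
\[
\sup\rho=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2/T}.
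\]
Suppose in addition that
\begin{equation}\label{gap}
\Big(1-\frac{2\lambda}{\mu+L}\Big)^2<q^3\quad\text{for every eigenvalue $\lambda\in(\mu,L)$ of $\bH$.}
\end{equation}
Then for every $\rho_0<q^{2/T}$ there is an open set of initial points, with $\bx^*$ in its closure, from which ANY converges to $\bx^*$ with $\rho>\rho_0$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. On the unit sphere of $E$, the quantities $a$, $b$, $s^2$ and $s\bv$ are polynomials in $\bu$. By \eqref{Lambda}, so is $a^2bs^2\Lambda(\bu)$. Replacing $\bu$ by $-\bu$ reverses $\bv$ and preserves $a,b,s$, so $\Lambda$ is odd. If $\lambda_{\be}$ is the eigenvalue of $\be$, then $s\to0$ as $\bu\to\be$, and
\begin{equation}\label{limit}
\Lambda(\bu)\to-(c_0+c_1/\lambda_{\be})\,C[\be,\be,\be]\ne0.
\end{equation}
Take a unit eigenvector $\be'$ of the other extreme eigenvalue. On the unit circle in $\operatorname{span}\{\be,\be'\}$ the polynomial is not identically zero, so it has finitely many zeros there. By oddness, there are stalling directions $\bu_*$ arbitrarily close to one of $\pm(\be+\be')/\sqrt2$.

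At these two vectors $a=b=(\mu+L)/2$ and $\sigma=q^2$. Lemma \ref{trap}(b) gives convergent runs that start arbitrarily close to $\bx^*$ and have $\rho^T\ge\sigma(\bu_*)-\eta$. This bound can be made arbitrarily close to $q^2$.

Under \eqref{gap}, the condition of Lemma \ref{trap}(a) holds at $\pm(\be+\be')/\sqrt2$, and hence at nearby $\bu_*$. The inequalities $0<r_0<c$, $\|\bu_0-\bu_*\|<c$ and $\|\bz_0\|<r_0^{1+\nu}$ define the required open set.
\end{proof}

Condition \eqref{generic} holds for an open dense set of third derivatives. For large $\kappa$, condition \eqref{gap} only excludes interior eigenvalues within about $\mu/2$ of the ends of the spectrum. When there are no interior eigenvalues, the collapse of $\alpha^{NY}$ is common.

\begin{theorem}\label{half}
Let Assumption \ref{ass} and \eqref{generic} hold with $\alpha_{\min}=0$. Suppose that $\bH$ has exactly two distinct eigenvalues, as it does for $n=2$. For $\eta>0$, let $G$ be the set of initial points from which ANY converges to $\bx^*$ with $\rho>0$ and
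\[
\alpha_j^{NY}=O(\|\bg_{jT}\|),\qquad
\Big|\frac{\|\bg_{(j+1)T}\|}{\|\bg_{jT}\|}-\sigma(\hg_0)\Big|\le\eta\quad\text{for all }j.
\]
For rules (R2) and (R3), $G$ contains an open set $G_0$ with
\[
\liminf_{\varepsilon\to0}\frac{\operatorname{vol}(G_0\cap B_\varepsilon)}{\operatorname{vol}(B_\varepsilon)}\ge\frac12,
\]
where $B_\varepsilon$ is the ball of radius $\varepsilon$ about $\bx^*$. For arbitrary trial stepsizes in a fixed interval $[h_{\min},h_{\max}]$ with $h_{\min}>0$, the same holds with a positive constant in place of $\frac12$.
\end{theorem}

\begin{proof}
Here $E=\R^n$ and $\omega=0$, so Lemma \ref{trap}(a) applies to every stalling direction. Along the resulting runs, \eqref{diag} and \eqref{N} give $\alpha_j^{NY}=O(r_j)$. Let $\mathcal K$ be a compact set of stalling directions. Cover it by finitely many of the neighborhoods in that lemma, with tolerances small enough for the stated bound. Since $\hg_0=\bH\bx_0/\|\bH\bx_0\|+O(\|\bx_0\|)$, the interior $G_0$ of $G$ contains all sufficiently small $\bx_0\ne\mathbf 0$ with $\bH\bx_0/\|\bH\bx_0\|\in\mathcal K$.

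For (R2) and (R3), the polynomial $a^2bs^2\Lambda$ is not identically zero on the unit sphere, by \eqref{limit}. Its zero set on the sphere thus has measure zero. The map $\bx\mapsto\bH\bx/\|\bH\bx\|$ is an odd diffeomorphism of the sphere, and $\Lambda$ is odd. So exactly half of the directions $\bx$ are mapped into the open set $\{\Lambda>0\}$. Exhausting that set by compact sets proves the first claim.

For the second, choose the sign of $\be$ so that $C[\be,\be,\be]<0$. By \eqref{Lambda}, $\Lambda\ge\frac13h_{\min}|C[\be,\be,\be]|-O(\|\bu-\be\|)$ for all trial stepsizes. Every $\bu\in U$ near $\be$ is therefore stalling.
\end{proof}

From these points, a whole cycle makes about the same progress as two SD steps on the quadratic model. The next example gives the extreme rate without any regularity of the rule.

\begin{theorem}\label{example}
Let $n\ge3$, $0<\mu<L$, $\bar a=(L+\mu)/2$ and $0<\varepsilon<\mu/3$. Define
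\[
f(\bx)=\frac{\bar a}2\Big(x_1^2+x_2^2-2qx_1x_2+(1+q^2)\sum_{i=3}^nx_i^2\Big)-\varepsilon\sin^2x_1\,\sin x_2 .
\]
Then $(\mu-3\varepsilon)\bI\preceq\nabla^2f\preceq(L+3\varepsilon)\bI$ on $\R^n$. Let the parameters satisfy Assumption \ref{ass} with $\alpha_{\min}=0$. For every $h_{\max}$ and $\rho_0<q^{2/T}$, there is a nonempty open set of initial points from which ANY converges with $\rho>\rho_0$ and has $\gamma<1$ in every cycle. This holds for exact Cauchy steps and for all choices of trial stepsizes in $(0,h_{\max}]$.
\end{theorem}

\begin{proof}
The absolute row sums of the Hessian of $\sin^2x_1\sin x_2$ are at most $3$. The eigenvalues of $\bH$ are $\mu$, $L$ and $\lambda=\bar a(1+q^2)\in(\mu,L)$. This proves the first claim.

Take $\bu_*=\be_1$, the first coordinate vector. Then $\bv=\be_2$, $a=b=\bar a$, $s=q\bar a$ and $\sigma_*=q^2$. Moreover $C_{uuu}=C_{vvv}=0$ and $C_{uuv}=-2\varepsilon$. Hence $\Lambda=2\varepsilon q/\bar a>0$, whatever $\tau_0,\tau_1,\tau_2$ are. These parameters are bounded, so $\bu_*$ is stalling. Since $Q_{\bu_*}(\lambda)=q^4<q^3$, Lemma \ref{trap}(a) with small $\eta$ gives the open set.

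Restrict this set to $\bz_0\ne\mathbf 0$ and small $r_0$. Each step multiplies the last $n-2$ gradient components by exactly $1-t_k\lambda$. This factor is near $-q^2$ for a Cauchy step and near $1$ for an NY step, so the vector of these components never vanishes. Over the two Cauchy steps, its norm relative to $\|\bg\|$ changes by a factor near $q^4/q^2\ne1$. So $\bg_{jT}$ and $\bg_{jT+2}$ are not parallel.
\end{proof}

For $\varepsilon=0$ this function is a quadratic with three distinct eigenvalues. NY then terminates within $2T+1$ iterations from every point \cite[Theorem 3.1]{NY}.

\begin{remark}\label{conv}
With interpolation, Theorems \ref{main} and \ref{half} do not need the convention for $\gamma=1$ either, except possibly for one value of $h$. By \eqref{xi} and \eqref{eps}, $\bv^T\hg_2=r\Gamma(\bu)/s+O(D)$, where
\[
\Gamma(\bu)=\frac sa\Big(\frac1{2b}-\tau_1\Big)C_{vvv}-\Big(\frac1{2a}-\tau_0\Big)C_{uuu},
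\]
while $\bv^T\hg_0=0$. For (R3), and for (R2) with $h\ne3/(2\lambda_{\be})$, the limit of $\Gamma$ at $\be$ is nonzero. As for $\Lambda$, its zero set is then finite on the circle and null on the sphere. We may thus require $\Gamma(\bu_*)\ne0$ in both proofs. For small $\eta$ and $r_0$ this gives $\gamma<1$ in every cycle.
\end{remark}

\begin{remark}
No backtracking occurs in any of these slow runs. A high acceptance rate in the line search is therefore not by itself evidence that the NY steps are useful.
\end{remark}

\section{Safeguarded Stepsizes}\label{sec4}

Two remedies suggest themselves. One is a positive cutoff $\alpha_{\min}$, for which Lemma \ref{trap} covers only finitely many cycles. The other is to test whether the data look quadratic, and to discard \eqref{A} if they do not. In this section we show that neither a small cutoff nor such a test improves the worst case over smooth strongly convex functions.

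Let the Cauchy steps be exact. An \emph{extension of NY} is any rule that computes the repeated stepsize of a cycle from its data
\[
\big(\bx_i,\ f(\bx_i),\ \bg_i,\ \alpha_i,\ f(\bx_i-\alpha_i\bg_i)\big),\qquad i=0,1,2,
\]
and returns $\alpha^{NY}$ whenever these are the data of a strictly convex quadratic. The cutoffs and the line search are as in Assumption \ref{ass}.

We prescribe a run first and then interpolate a function, as is done in performance estimation \cite{THG}. We use the following theorem of Wells \cite{Wells}; see also \cite{LeGruyer}. Let $S>0$, and let $(\bx_i,\varphi_i,\mathbf p_i)$ be any family of triples with
\[
\Big|\varphi_i-\varphi_k-\tfrac12(\mathbf p_i+\mathbf p_k)^T(\bx_i-\bx_k)\Big|
\le\frac{S^2\|\bx_i-\bx_k\|^2-\|\mathbf p_i-\mathbf p_k\|^2}{4S}\qquad\text{for all }i,k.
\]
Then some function $\varphi$ on $\R^n$ with $S$-Lipschitz gradient satisfies $\varphi(\bx_i)=\varphi_i$ and $\nabla\varphi(\bx_i)=\mathbf p_i$.

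\begin{theorem}\label{safe}
Let $T\ge3$, $0<\mu<L$ and $0<p<q^2$. There is $\varepsilon>0$ such that the following holds for each $\alpha_{\min}\in[0,\varepsilon]$. There are a $\mu$-strongly convex function on $\R^3$ with $L$-Lipschitz gradient and a point $\bx_0\ne\bx^*$ for which every extension of NY satisfies
\[
\|\bx_{jT}-\bx^*\|\ge p^{\,j}\|\bx_0-\bx^*\|\qquad\text{for all }j\ge0.
\]
\end{theorem}

\begin{proof}
Put $a=(L+\mu)/2$ and $S=(L-\mu)/2$. Fix $s\in(0,S)$ with $(s/a)^2>p$. Let $\varepsilon>0$ be small. Implied constants depend only on $\mu,L,s,T$.

\emph{The run.} Let $\bv=\be_2$ and $\vartheta_j=2^{-j}\varepsilon$. Starting from $(\bu_0,\bw_0)=(\be_1,\be_3)$, rotate the frame $(\bu_j,\bw_j)$ in its plane so that $\bu_{j+1}=\cos\vartheta_j\,\bu_j+\sin\vartheta_j\,\bw_j$. Set
\[
a_0=a,\qquad a_{j+1}=a_j\cos^2\vartheta_j+\varepsilon^{-1}\sin^2\vartheta_j.
\]
Then $\bu_j=\be_1+O(\varepsilon)$ and $a\le a_j\le a+2\varepsilon$. Let $\bM_j$ be the operator whose matrix in the basis $(\bu_j,\bv,\bw_j)$ is
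\[
\begin{pmatrix}a_j&-s\cos\vartheta_j&0\\-s\cos\vartheta_j&a&-s\sin\vartheta_j\\0&-s\sin\vartheta_j&\varepsilon^{-1}\end{pmatrix}.
\]
Its diagonal entries are at least $a$ and its off-diagonal part has norm $s<a$, so it is positive definite. Also $\bu_{j+1}^T\bM_j\bu_{j+1}=a_{j+1}$. Put $\bar t_j=\max\{\alpha_{\min},1/\lambda_{\max}(\bM_j)\}\le\varepsilon$. Starting from $\bg_0=\be_1$, define for $k=jT+l$
\[
(t_k,\ \bg_{k+1})=\begin{cases}
\big(1/a_j,\ (s\cos\vartheta_j/a_j)\|\bg_k\|\,\bv\big),&l=0,\\
\big(1/a,\ (s/a)\|\bg_k\|\,\bu_{j+1}\big),&l=1,\\
\big(\bar t_j,\ (1-\bar t_ja_{j+1})\,\bg_k\big),&2\le l<T.
\end{cases}
\]
The norms $\|\bg_k\|$ decrease, and each step with $l<2$ multiplies them by at most $s/a$. Hence $\sum_{i\ge k}\|\bg_i\|=O(\|\bg_k\|)$, and we can define
\[
\bx_k=\sum_{i\ge k}t_i\bg_i,\qquad f_k=\frac12\sum_{i\ge k}(\bg_i+\bg_{i+1})^T(\bx_i-\bx_{i+1}).
\]

\emph{Interpolation.} Let $\bH_0=a\bI-s(\be_1\be_2^T+\be_2\be_1^T)$. In all three cases $\bg_{k+1}=(\bI-t_k\bH_0)\bg_k+O(\varepsilon\|\bg_k\|)$. Summation gives
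\begin{equation}\label{near}
\bH_0\bx_k=\bg_k+O(\varepsilon\|\bg_k\|),\qquad f_k=\tfrac12\bx_k^T\bH_0\bx_k+O(\varepsilon\|\bg_k\|^2).
\end{equation}
We apply the theorem of Wells with $\varphi_k=f_k-\frac a2\|\bx_k\|^2$ and $\mathbf p_k=\bg_k-a\bx_k$. For $i<k$, put $\Delta\bx=\bx_i-\bx_k$ and $\Delta\bg=\bg_i-\bg_k$. The condition becomes
\begin{equation}\label{wells}
\Big|f_i-f_k-\tfrac12(\bg_i+\bg_k)^T\Delta\bx\Big|\le\frac{S^2\|\Delta\bx\|^2-\|\Delta\bg-a\Delta\bx\|^2}{4S}.
\end{equation}

Suppose first that $jT+2\le i<k\le(j+1)T$ for some $j$. These points lie on one line, along which the data are those of a quadratic, with $\Delta\bg=a_{j+1}\Delta\bx$. The left side of \eqref{wells} is zero. The right side is nonnegative if $2\varepsilon\le S$.

For any other pair, a step with $l<2$ lies between $i$ and $k$. Then $\|\Delta\bg\|\ge(1-s/a)\|\bg_i\|$, so \eqref{near} gives $\|\bg_i\|=O(\|\Delta\bx\|)$. By \eqref{near}, the left side of \eqref{wells} is $O(\varepsilon)\|\Delta\bx\|^2$. Since $\|\bH_0-a\bI\|=s$, the right side is at least $(S^2-s^2-O(\varepsilon))\|\Delta\bx\|^2/(4S)$. So \eqref{wells} holds for small $\varepsilon$.

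The function $f=\varphi+\frac a2\|\cdot\|^2$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and it interpolates the triples $(\bx_k,f_k,\bg_k)$. By continuity $\nabla f(\mathbf 0)=\mathbf 0$, so $\bx^*=\mathbf 0$.

\emph{The method follows the run.} For $l<2$ we have $\bg_{k+1}\perp\bg_k$, so $t_k$ is the exact Cauchy stepsize of $f$. The point $\bx_k-\bg_k/a_{j+1}$ is the same for all $jT+2\le k\le(j+1)T$, and hence equals $\bx_{(j+1)T+1}$. The gradient there is orthogonal to $\bu_{j+1}$. So the third Cauchy stepsize of cycle $j$ is $1/a_{j+1}$, and the value at that point is $f_{jT+2}-\|\bg_{jT+2}\|^2/(2a_{j+1})$.

These are exactly the data of the quadratic with Hessian $\bM_j$ that has value $f_{jT}$ and gradient $\bg_{jT}$ at $\bx_{jT}$. Here $\gamma=\cos^2\vartheta_j<1$, and \eqref{A} is the displayed matrix of $\bM_j$. Every extension of NY therefore returns $1/\lambda_{\max}(\bM_j)$, which the cutoff turns into $\bar t_j$. Each step decreases $f$ by at least $\frac12t_k\|\bg_k\|^2$ and is accepted.

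Finally, \eqref{near} gives $\|\bx_{jT}\|=\|\bH_0^{-1}\be_1\|\,\|\bg_{jT}\|(1+O(\varepsilon))$. Hence $\|\bx_{(j+1)T}\|/\|\bx_{jT}\|=(s/a)^2+O(\varepsilon)\ge p$.
\end{proof}

\begin{remark}
The theorem also limits the $O(1/k)$ bound for convex functions in \cite[Theorem 3.4(a)]{NY}. Given $k=jT$ with $j\ge1$, take $\kappa=8j+1$. Then $q^{4j}=(1+\frac1{4j})^{-4j}>1/e$, so we can choose $p<q^2$ with $p^{2j}\ge1/e$. For $\alpha_{\min}$ zero or small enough, the resulting function, which depends on $k$, satisfies
\[
f(\bx_k)-f(\bx^*)\ge\frac\mu2\|\bx_k-\bx^*\|^2\ge\frac{T\,L\,\|\bx_0-\bx^*\|^2}{49\,k}.
\]
\end{remark}

\section{Conclusion}\label{sec5}

For a $C^4$ function with a generic third derivative at a nondegenerate minimizer, ANY with a regular Cauchy rule and no lower cutoff has worst-case local factor exactly $\big(\frac{\kappa-1}{\kappa+1}\big)^{2/T}$. This holds even in dimensions $2$ and $3$, where the method terminates on the quadratic model. In the slow runs only the two Cauchy steps of each cycle contribute. On strongly convex functions with Lipschitz gradient, the lower bound extends to small positive cutoffs and to all extensions of NY in the sense of Section \ref{sec4}. On quadratics with $n\ge4$, the worst factor is $1-\Theta(1/\kappa)$ for every cycle length.

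The results also indicate what a remedy needs. If the stepsizes are kept at least $1/L$, Theorem \ref{upper} restores the local factor $1-1/\kappa$, independently of $T$. By Theorem \ref{safe}, an effective safeguard must either use more than the data that define the NY stepsize, or change that stepsize on some quadratics. The exact asymptotic factor for a fixed $C^4$ function and a fixed cutoff $0<\alpha_{\min}<1/L$ is not determined here.

\begin{thebibliography}{99}
\bibitem{Akaike} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, \emph{Ann. Inst. Statist. Math.}, 11 (1959), 1--16.
\bibitem{BB} J. Barzilai and J.M. Borwein, Two-point step size gradient methods, \emph{IMA J. Numer. Anal.}, 8 (1988), 141--148.
\bibitem{SDC} R. De Asmundis, D. di Serafino, W.W. Hager, G. Toraldo and H. Zhang, An efficient gradient method using the Yuan steplength, \emph{Comput. Optim. Appl.}, 59 (2014), 541--563.
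\bibitem{dKGT} E. de Klerk, F. Glineur and A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, \emph{Optim. Lett.}, 11 (2017), 1185--1199.
\bibitem{Fletcher} R. Fletcher, A limited memory steepest descent method, \emph{Math. Program.}, 135 (2012), 413--436.
\bibitem{GLL} L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, \emph{SIAM J. Numer. Anal.}, 23 (1986), 707--716.
\bibitem{Gu1} R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800, 2026.
\bibitem{Gu2} R. Gu, Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705, 2026.
\bibitem{LeGruyer} E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, \emph{Geom. Funct. Anal.}, 19 (2009), 1101--1118.
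\bibitem{LJH} D. Li, X. Jiang and M. Hong, Barzilai--Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.
\bibitem{LH} X. Li and Y. Huang, A note on $R$-linear convergence of nonmonotone gradient methods, arXiv preprint, 2022.
\bibitem{LW} Y. Li and Q. Wang, Counterexamples to $R$-superlinear convergence of cyclic steepest descent, arXiv:2610.00939, 2026.
\bibitem{SL} C. Sun and J.-P. Liu, New stepsizes for the gradient method, \emph{Optim. Lett.}, 14 (2020), 1943--1955.
\bibitem{THG} A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.}, 161 (2017), 307--345.
\bibitem{Wells} J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, \emph{J. Differential Geom.}, 8 (1973), 135--152.
\bibitem{NY} Y. Xie, J.-P. Liu, C. Sun and Y.-X. Yuan, New gradient methods with 3 dimensional quadratic termination, arXiv:2602.13141, 2026.
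\bibitem{YY} S. Yang and Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces, arXiv:2608.07839, 2026.
\bibitem{Yuan} Y.-X. Yuan, A new stepsize for the steepest descent method, \emph{J. Comput. Math.}, 24 (2006), 149--156.
\bibitem{ZGY} Y. Zhou, R. Gu and Y.-X. Yuan, Structured spectral step-sizes and rebound-aware ordering for gradient methods, arXiv:2606.25311, 2026.
\end{thebibliography}

\end{document}
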